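\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfb}{\mathsf{b}}
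\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Tracy--Widom distribution for the edge eigenvalues of\\ elliptical models with limited volatility feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sample covariance matrix of $p$-dimensional observations $\by_k=\xi_kT\bu_k$, $1\le k\le n$. The directions $\bu_k$ are independent and uniform on the sphere, but the radius $\xi_k$ may depend on the earlier observations, as in GARCH-type models. We assume that $p$ and $n$ are comparable, that $T$, $T^{-1}$ and the radii are bounded, and that the spectral law determined by the realized radii has a regular right edge. Suppose that the radii depend on each observation only through an $M$-bit summary, chosen adaptively from a list of $2^M$ summaries. If $M\le p/(\log n)^{C}$ for an absolute constant $C$, we prove that the largest eigenvalues follow the Tracy--Widom law, even conditionally on all the radii. This threshold is optimal up to logarithmic factors: with $T=I$ and $M=O(p\log n)$, every probability distribution on the real line occurs as the limit of the normalized largest eigenvalue. With no restriction on the feedback, the largest eigenvalues still lie within $O(n^{-2/3}(\log n)^9)$ of the edge.
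\end{abstract}

\section{Introduction}

Many high dimensional tests for principal components, signals or factors are calibrated by the null distribution of the top eigenvalues of
\begin{equation}\label{eq_Q}
Q=\sum_{k=1}^n\by_k\by_k^*,
\end{equation}
where $\by_1,\dots,\by_n\in\R^p$ are suitably scaled observations and $p\asymp n$. For independent observations that are linear images of vectors with independent entries, this distribution is asymptotically the Tracy--Widom (TW) law \cite{BPZ,EK07,Johnstone,KY,LS,PY}. The independence of the entries has recently been replaced by concentration of quadratic forms \cite{CL,MYZ}. In these works the observations are independent and their norms concentrate.

The standard model in which the norms do not concentrate is the elliptical model
\begin{equation}\label{eq_model}
\by_k=\xi_kT\bu_k ,
\end{equation}
where $T\in\R^{p\times p}$ is deterministic, $\bu_k$ is uniform on the unit sphere and $\xi_k$ is a scalar radius. Its limiting spectrum is described by two coupled equations \cite{EK09}. Wen, Xie, Yu and Zhou \cite{WXYZ} obtained the TW law for nearly deterministic radii. Ding and Xie \cite{DX}, whose paper is our starting point, treated bounded i.i.d.\ radii and found TW fluctuations around a random edge $\lambda_+$ computed from the realized radii. Regimes with other limits are studied in \cite{DXYZ}. The argument of \cite{DX} begins by freezing the radii, which is possible because they are independent of the directions.

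This independence fails in a main application of \eqref{eq_model}. For asset returns, $\xi_k$ is the common volatility on day $k$, and it responds to the returns of earlier days \cite{Bollerslev}. The observations are then dependent, and freezing the radii changes the law of the directions. The results that we know for such data concern the limiting spectral distribution. Zheng and Li \cite{ZL} determined it when the volatility depends on $o(p)$ coordinates of the driving noise, and Ding and Zheng \cite{DZ} studied it for scalar BEKK models. At the edge, the closest result is that of Ma, Yu and Zhou \cite{MYZ}, who prove the TW law for independent observations conditionally on their discretized norms.

We determine, up to logarithmic factors, how much feedback the TW law tolerates when the radii are bounded and the edge is regular. The answer is about $p$ bits per observation. Below $p/(\log n)^C$ bits, in the sense of Assumption \ref{ass_bits}, the TW law holds conditionally on the whole volatility path (Theorem \ref{thm_main}). No stationarity, mixing or smoothness is required. With $O(p\log n)$ bits, the normalized largest eigenvalue can have any prescribed limit law. On the other hand, no feedback can move it from $\lambda_+$ by more than $n^{-2/3}$ times a power of $\log n$ (Theorem \ref{thm_sharp}). As an application we obtain the TW law for non-expanding volatility recursions with a state of dimension up to $p/(\log n)^C$, such as a capped GARCH$(1,1)$ (Corollary \ref{cor_state}).

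Section \ref{sec_main} contains the definitions and the main results. Section \ref{sec_prelim} reduces the problem to an additive model and states the local laws. The main results are proved in Section \ref{sec_proofs}, and the local laws in Appendix \ref{sec_app}.

\section{Definitions and main results}\label{sec_main}

\subsection{The model and asymptotic laws}

Eigenvalues are listed in decreasing order. We write $\sigma_1\ge\dots\ge\sigma_p$ for those of $\Sigma=T^*T$.

\begin{assumption}\label{ass_basic}
There is a filtration $(\cF_k)_{0\le k\le n}$ such that $\bu_k$ is $\cF_k$-measurable, independent of $\cF_{k-1}$ and uniform on $\mathbb S^{p-1}$, and $\xi_k$ is $\cF_{k-1}$-measurable. For a fixed $\tau\in(0,1)$,
\[
\tau\le p/n\le\tau^{-1},\qquad \tau\le\sigma_p\le\sigma_1\le\tau^{-1},\qquad \max_k\xi_k^2\le\tau^{-1}.
\]
\end{assumption}

The centering comes from the system used in \cite{DX}, evaluated at the realized radii:
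\begin{equation}\label{eq_system}
m_1=\frac1p\sum_{i=1}^p\frac{\sigma_i}{-z(1+\sigma_im_2)},\qquad
m_2=\frac1p\sum_{k=1}^n\frac{\xi_k^2}{-z(1+\xi_k^2m_1)},\qquad
m=\frac1p\sum_{i=1}^p\frac{1}{-z(1+\sigma_im_2)}.
\end{equation}
For a sequence $x$ of length $p$ or $n$, we put $\av{x}=p^{-1}\sum_jx_j$. The following deterministic facts are known; see \cite{CH} and \cite[Section 2.2 and Lemma 2.5]{Yang}.

\begin{lemma}\label{lem_known}
Suppose that the radii are not all zero. For $z\in\mathbb C_+$, the system \eqref{eq_system} has a unique solution in $\mathbb C_+^3$, and $m$ is the Stieltjes transform of a compactly supported probability measure. Let $\lambda_+>0$ be the right end of its support. Then $m_1$ and $m_2$ have negative real limits at $\lambda_+$, the denominators in
\[
\sfb_k:=\frac{\xi_k^2}{1+\xi_k^2m_1(\lambda_+)},\qquad \sfd_i:=\frac{\sigma_i}{\lambda_+(1+\sigma_im_2(\lambda_+))}
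\]
are positive, and $\av{\sfb^2}\av{\sfd^2}=1$.
\end{lemma}

The last identity is the critical point equation for the edge. We work on the event that the edge is regular,
\begin{equation}\label{eq_Omega}
\Omega:=\Big\{\frac1n\sum_k\xi_k^2\ge\tau,\quad 1+\sigma_1m_2(\lambda_+)\ge\tau,\quad \min_k\big(1+\xi_k^2m_1(\lambda_+)\big)\ge\tau\Big\}.
\end{equation}
This event is determined by the radii. It is the usual regularity condition for separable models \cite{DX,Yang}.

\begin{remark}\label{rem_regular}
Suppose that for every $x\in(0,1)$ at least $cxp$ of the $\sigma_i$ are at least $(1-x)\sigma_1$. Then the second condition in \eqref{eq_Omega} holds after decreasing $\tau$. Indeed, $\av{\sfb}=-\lambda_+m_2(\lambda_+)$, so Lemma \ref{lem_known} and the Cauchy--Schwarz inequality give
\[
\frac1p\sum_i\Big(\frac1{1+\sigma_im_2(\lambda_+)}-1\Big)^2=\av{\sfb}^2\av{\sfd^2}\le\frac np .
\]
If $x=1+\sigma_1m_2(\lambda_+)\le1/2$, the left side is at least $cx(1/(2x)-1)^2$, which bounds $x$ from below. In the same way, the third condition holds if the $\xi_k^2$ have the corresponding property, for instance if a positive fraction of them equal their maximum.
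\end{remark}

We measure the amount of feedback as follows.

\begin{assumption}[Feedback through $M$ bits]\label{ass_bits}
There are an $\cF_0$-measurable random element $\zeta$, measurable maps $\Phi_k$, and random variables $\vartheta_k,s_k\in\{1,\dots,2^M\}$ such that, for every $k$,
\[
s_k=\Phi_k(\zeta,\vartheta_k,\bu_k),\qquad (\xi_k,\vartheta_k)\text{ is a measurable function of }(\zeta,s_1,\dots,s_{k-1}).
\]
\end{assumption}

Thus at time $k$ the volatility selects one of $2^M$ questions $\vartheta_k$ about the new direction and receives one of $2^M$ answers $s_k$. It may remember all the answers and use them in any way. The element $\zeta$ carries arbitrary exogenous randomness. Radii independent of the directions are the special case $\zeta=(\xi_1,\dots,\xi_n)$, $M=1$.

\subsection{Main results}

Let $\lambda_i=\lambda_i(Q)$, and define the scaling factor
\begin{equation}\label{eq_gamma}
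\gamma:=\av{\sfb^2}\,\av{\sigma^{-1}\sfd^2}\,\big(\av{\sfb^3}+\av{\sfb^2}^3\av{\sfd^3}\big)^{-1/3}.
\end{equation}
Let $F_{1,r}$ be the limiting joint distribution function of $(p^{2/3}(\mu_i-2))_{i\le r}$, where $\mu_i$ are the eigenvalues of a $p\times p$ GOE matrix with off-diagonal variance $1/p$. In particular, $F_{1,1}$ is the type-1 TW distribution function.

\begin{theorem}\label{thm_main}
Suppose Assumptions \ref{ass_basic} and \ref{ass_bits} hold with $M\le p(\log n)^{-300}$. Then for every fixed $r$ and $x\in\R^r$,
\begin{equation}\label{eq_main}
\mathbf 1_\Omega\,\Big|\PP\Big(\gamma p^{2/3}(\lambda_i-\lambda_+)\le x_i,\ 1\le i\le r\ \Big|\ \xi_1,\dots,\xi_n\Big)-F_{1,r}(x)\Big|\longrightarrow0
\end{equation}
in probability. In particular, if $\PP(\Omega)\to1$, then $(\gamma p^{2/3}(\lambda_i-\lambda_+))_{i\le r}$ converges in distribution to $F_{1,r}$.
\end{theorem}

The next theorem shows what survives without the bound on $M$.

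\begin{theorem}\label{thm_sharp}
(1) Suppose only Assumption \ref{ass_basic}. There is $C=C(\tau)$ such that, for all fixed $r$ and $\mathsf a>0$ and all large $n$,
\[
\PP\Big(\Omega\cap\Big\{\max_{i\le r}|\lambda_i-\lambda_+|>C(\log n)^9n^{-2/3}\Big\}\Big)\le n^{-\mathsf a}.
\]
(2) Let $T=I$ and $p\asymp n$, and let $\pi$ be any probability measure on $\R$. For a suitable $\tau>0$, there are radii $\xi_k\in\{0,1\}$ satisfying Assumptions \ref{ass_basic} and \ref{ass_bits} with $M=O(p\log n)$, such that $\PP(\Omega)=1$ and $\gamma p^{2/3}(\lambda_1-\lambda_+)$ converges in distribution to $\pi$.
\end{theorem}

Recursions with a real-valued state are covered by rounding.

\begin{corollary}\label{cor_state}
Suppose Assumption \ref{ass_basic} holds and $\PP(\Omega)\to1$. Let $\xi_k^2=\psi_k(\bx_{k-1})$ and $\bx_k=\Psi_k(\bx_{k-1},\bu_k)\in[0,1]^d$, where $\bx_0$ and the measurable maps $\psi_k:[0,1]^d\to[0,\tau^{-1}]$ and $\Psi_k$ are deterministic. Assume that $d\le p(\log n)^{-302}$ and that, for all $\bx,\bx'\in[0,1]^d$,
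\[
|\psi_k(\bx)-\psi_k(\bx')|\le n\|\bx-\bx'\|_\infty,\qquad \E\|\Psi_k(\bx,\bu_k)-\Psi_k(\bx',\bu_k)\|_\infty\le\|\bx-\bx'\|_\infty .
\]
Then $(\gamma p^{2/3}(\lambda_i-\lambda_+))_{i\le r}$ converges in distribution to $F_{1,r}$ for every fixed $r$.
\end{corollary}

\begin{remark}
First, as an example, take $\bw$ with $|T^*\bw|=1$ and the capped GARCH$(1,1)$ recursion
\[
\xi_{k+1}^2=\min\big\{l,\ \alpha_0+\alpha_1p(\bw^*\by_k)^2+\alpha_2\xi_k^2\big\},\qquad \xi_1^2=\alpha_0,
\]
with constants $l>\alpha_0>0$, $\alpha_1>0$, $\alpha_2\ge0$ and $\alpha_1+\alpha_2\le1$. The cap is reached whenever $\alpha_0\alpha_1p(\bw^*T\bu_k)^2\ge l$. These events are independent and their probability is bounded below. Hence Corollary \ref{cor_state} applies for every $\Sigma$ as in Assumption \ref{ass_basic} and Remark \ref{rem_regular}.

Second, $\gamma$ and $\lambda_+$ cancel in the ratio $(\lambda_1-\lambda_2)/(\lambda_2-\lambda_3)$ of Onatski \cite{Onatski}. When Theorem \ref{thm_main} applies and $\PP(\Omega)\to1$, the null distribution of this ratio can therefore be calibrated by the GOE without fitting a volatility model.

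Third, we have not optimized the powers of $\log n$, and we do not settle the range of $M$ between the two theorems. Unbounded radii are not covered.
\end{remark}

The proof of Theorem \ref{thm_main} uses couplings in place of the Green function comparison of \cite{DX}. It has three parts.

We first prove rigidity for arbitrary predictable radii. We add the observations one at a time and move the spectral parameter predictably. This is a discrete form of the method of characteristics \cite{HL,SW}, and it is related to the moving barriers of \cite{BSS,CT}. A similar cancellation for rank-one jumps is used in \cite{MYZ}, following Henheik and Knowles. Outliers are excluded by a spherical integral, as in the large deviation theory of \cite{GH}. Here that integral gives a supermartingale.

Next we replace a short final block of directions, typically of length $n^{2/3+o(1)}$, by Gaussian vectors independent of all the radii. By Talagrand's inequality \cite{Talagrand}, each direction moves by only $O(\sqrt{M/p})$ in mean square. We show that the edge eigenvalues then move by $o(n^{-2/3})$. The threshold $M\approx p$ arises here. It is consistent with the noise sensitivity threshold of $n^{5/3}$ resampled entries found in \cite{BLZ}.

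Finally, the Gaussian block erases the influence of the earlier observations. This parallels the relaxation of Dyson Brownian motion at the edge in time $n^{-1/3}$ \cite{Bourgade,LY}. We derive it from rigidity and the convexity of sums of top eigenvalues. The same argument reduces the Gaussian separable model to the theorem of Lee and Schnelli \cite{LS}. We therefore do not need the result of \cite{DY} for that model, which requires a lower bound on the radii and a further condition on both spectra.

\section{Preliminaries}\label{sec_prelim}

Throughout, $n$ is large, $r$ is fixed, and $c,C$ are positive constants that do not depend on $n$. Constants in a conclusion may depend on those in the hypotheses. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-\mathsf a})$ for every fixed $\mathsf a$, uniformly in all data satisfying the stated bounds. Polynomially many such events can be intersected. In particular, an estimate proved for each value of a parameter in the grid $\mathbb G:=n^{-2}\mathbb Z\cap[-C,C]$ can be used at a random point of $\mathbb G$. We write $\E_k=\E[\,\cdot\,|\cF_k]$ and fix the scales
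\begin{equation}\label{eq_scales}
\ell=\log n,\quad L=\ell^9,\quad K=\ell^{10},\quad t=\ell^{19}n^{-1/3},\quad h=\ell^{27}n^{-1/3},\quad D=\sqrt{p/h},\quad \varepsilon=\ell^{-200}.
\end{equation}

Since
\begin{equation}\label{eq_congruence}
Q-E=T\Big(-E\Sigma^{-1}+\sum_k\xi_k^2\bu_k\bu_k^*\Big)T^*,
\end{equation}
it is enough to study an additive model. We call a random vector \emph{spherical} if it is uniform on $\mathbb S^{p-1}$, and \emph{Gaussian} if its law is $N(0,p^{-1}I)$.

\begin{definition}
A sequence $(a_k,\bu_k)_{k\le n}$ is \emph{admissible} if $a_k\in[0,C]$ is $\cF_{k-1}$-measurable, and $\bu_k$ is $\cF_k$-measurable, independent of $\cF_{k-1}$, and spherical or Gaussian. Given a deterministic symmetric $A$ with $\|A\|\le C$, we put
\[
H_k=A+\sum_{j\le k}a_j\bu_j\bu_j^*.
\]
\end{definition}

The standard bound on the norm of a Gaussian matrix gives $\max_k\|H_k\|\le C$ w.o.p.

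We begin with the deterministic objects attached to a pair $(A,a)$, where $a=(a_1,\dots,a_n)$. Put
\begin{equation}\label{eq_char}
g(\omega)=\frac1p\tr(\omega-A)^{-1},\qquad b_j(\omega)=\frac{a_j}{1-a_jg(\omega)},\qquad z_k(\omega)=\omega+\frac1p\sum_{j\le k}b_j(\omega).
\end{equation}
By \cite{MP,SB}, there is a probability measure $\nu_k$ on $[-C,C]$ whose Cauchy transform $f_k(z)=\int(z-x)^{-1}\nu_k(\mathrm dx)$ is, for $z\in\mathbb C_+$, the unique solution with $\im f<0$ of
\[
f=g\Big(z-\frac1p\sum_{j\le k}\frac{a_j}{1-a_jf}\Big).
\]
Thus every $z\in\mathbb C_+$ equals $z_k(\omega)$ for some $\omega\in\mathbb C_+$, and
\begin{equation}\label{eq_subord}
f_k(z_k(\omega))=g(\omega)
\end{equation}
whenever $\omega$ and $z_k(\omega)$ lie in $\mathbb C_+$. We call a real $\omega$ \emph{$k$-stable} if $\omega>\lambda_1(A)$, $\max_{j\le k}a_jg(\omega)<1$ and $z_k'(\omega)>0$.

\begin{lemma}\label{lem_stable}
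If $\omega$ is $k$-stable, then so is every larger number. Moreover, $\operatorname{supp}\nu_k\subset(-\infty,z_k(\omega))$, the identity \eqref{eq_subord} holds, and
\begin{equation}\label{eq_logpot}
p\int\log(z_k(\omega)-x)\,\nu_k(\mathrm dx)=\log\det(\omega-A)+\sum_{j\le k}\big[\log(1-a_jg(\omega))+b_j(\omega)g(\omega)\big].
\end{equation}
\end{lemma}

\begin{proof}
On $[\omega,\infty)$ we have
\begin{equation}\label{eq_derivs}
z_k'=1+\frac{g'}p\sum_{j\le k}b_j^2,\qquad z_k''=\frac1p\sum_{j\le k}\big(2b_j^3(g')^2+b_j^2g''\big)\ge0 .
\end{equation}
This gives the first claim. Near a stable point, $z_k$ is conformal and preserves the upper half-plane. By \eqref{eq_subord}, $f_k$ therefore extends analytically across $[z_k(\omega),\infty)$ with real values, which gives the next two claims. Both sides of \eqref{eq_logpot} have derivative $pgz_k'$ and equal $p\log\omega+o(1)$ as $\omega\to\infty$.
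\end{proof}

The pair $(A,a)$ is \emph{regular} if $\sum_ja_j\ge cn$ and $z_n'$ vanishes at a real point $\omega_n\ge\lambda_1(A)+c$ with $\max_ja_jg(\omega_n)\le1-c$. We measure the time remaining after step $k$ by
\[
t_k:=\frac1p\sum_{j>k}a_j^2 .
\]

\begin{lemma}\label{lem_edge}
Let $(A,a)$ be regular and $t_k\le Ct$.

(1) On a real neighborhood of $\omega_n$ of fixed size, the quantities $\omega-\lambda_1(A)$, $1-a_jg$, $g$, $-g'$ and $z_k''$ are all of order one. The function $z_k$ has a unique critical point $\omega_k$ there, and $\omega_n-\omega_k\asymp t_k$.

(2) Put $e_k=z_k(\omega_k)$ and $\varpi_k=|g'(\omega_k)|(2/z_k''(\omega_k))^{1/2}$. Then $\varpi_k=\varpi_n+O(t_k)\asymp1$, the right end of $\operatorname{supp}\nu_k$ is $e_k$, and for $0\le y\le c$,
\begin{equation}\label{eq_sqrt}
f_k(e_k+y)=g(\omega_k)-\varpi_k\sqrt y+O(y),\qquad \frac{\mathrm d\nu_k}{\mathrm dx}(e_k-y)=\frac{\varpi_k}\pi\sqrt y+O(y).
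\end{equation}
\end{lemma}

\begin{proof}
The equation $z_n'(\omega_n)=0$ gives $|g'(\omega_n)|\ge c$, so $\omega_n\le C$. On a complex disc of fixed radius about $\omega_n$, all denominators in \eqref{eq_char} are bounded away from zero. Hence $g$ and $z_k$ are analytic and bounded there, and $b_j\asymp a_j$ on the real diameter. Now (1) and the estimate for $\varpi_k$ follow from \eqref{eq_derivs}, which gives $z_k''\asymp1$, $z_k'-z_n'\asymp t_k$ and $z_k''-z_n''=O(t_k)$.

On a smaller disc of fixed radius we can write $z_k-e_k=\varphi^2$, where $\varphi$ is conformal and $\varphi'(\omega_k)=(z_k''(\omega_k)/2)^{1/2}$. Every $\omega>\omega_k$ is $k$-stable. So $\nu_k$ has no mass above $e_k$, and $f_k(e_k+y)=g(\varphi^{-1}(\sqrt y))$ for small $y>0$. This identity extends analytically to an upper half-disc. Taylor expansion and Stieltjes inversion give \eqref{eq_sqrt}.
\end{proof}

The proof also shows that regularity is stable. If a perturbation keeps the denominators bounded below and changes $z_n'$ by a small amount $\delta$ on the disc, then the critical point persists and moves by $O(\delta)$.

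We next state the local laws, which are proved in Appendix \ref{sec_app}. They need no regularity. The objects $z_k$, $\nu_k$ and $f_k$ are now random, since they are computed from the realized $a_j$. Write $\cN_H(x)=\#\{i:\lambda_i(H)>x\}$.

\begin{theorem}\label{thm_local}
For an admissible sequence, w.o.p.\ the following hold for all $k\le n$. For $z=x+\ri\eta$ with $|x|\le\ell$ and $n^{-4}\le\eta\le n$,
\begin{equation}\label{eq_local}
\big|\tr(z-H_k)^{-1}-pf_k(z)\big|\le\frac{C\ell^7}{\eta},\qquad \Big|\tr\log(z-H_k)-p\int\log(z-y)\,\nu_k(\mathrm dy)\Big|\le C\ell^8 .
\end{equation}
Moreover, $H=H_k$ satisfies
\begin{equation}\label{eq_count}
\big|\cN_H(x)-p\nu_k((x,\infty))\big|\le L+p\nu_k([x-n^{-2},x+n^{-2}])\qquad\text{for all }x\in\R .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm_barrier}
Fix an admissible sequence and deterministic numbers $\lambda_1(A)<\omega<\wh\omega\le C$ with $g(\omega)\le C$. Let $\mathcal B$ be a finite deterministic family of symmetric matrices with $0\le B\le(\omega-A)/2$. Then w.o.p., for all $B\in\mathcal B$ and all $k$ such that $\omega$ is $k$-stable,
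\begin{equation}\label{eq_barrier}
\lambda_1(H_k+B)\le z_k(\wh\omega)+\frac{C\ell^8+2\log|\mathcal B|+2\tr B(\omega-A)^{-1}}{p\,(g(\omega)-g(\wh\omega))}.
\end{equation}
\end{theorem}

For a regular pair and $t_k\le Ct$, we call a symmetric matrix $H$ \emph{$k$-rigid} if $\|H\|\le C$, $\lambda_1(H)\le e_k+Ln^{-2/3}$ and \eqref{eq_count} holds.

\begin{lemma}\label{lem_rigid}
Fix $A$ and an admissible sequence. Let $M\le p\ell^{-300}$, and let $\mathcal B$ be a deterministic family of at most $n2^M$ matrices with $0\le B\le I$ and $\tr B\le M+1$. There is a constant $\theta>0$ such that w.o.p.\ the following holds. If $(A,a)$ is regular and $t_k\le Ct$, then $H_k$ is $k$-rigid and
\begin{equation}\label{eq_deloc}
\theta B\le e_k+C\varepsilon-H_k\qquad\text{for all }B\in\mathcal B .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\theta$ so that $\omega-\lambda_1(A)\ge2\theta$ on the neighborhood in Lemma \ref{lem_edge}(1). Apply Theorem \ref{thm_barrier} to all $\omega<\wh\omega$ in $\mathbb G$ with $\omega\ge\lambda_1(A)+2\theta$. Then use the grid points nearest to $\omega_k+\delta$ and $\omega_k+2\delta$. They are $k$-stable, and they satisfy $z_k(\wh\omega)\le e_k+C\delta^2$ and $g(\omega)-g(\wh\omega)\asymp\delta$.

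The family $\{0\}$ with $\delta=n^{-1/3}$ gives $\lambda_1(H_k)\le e_k+C\ell^8n^{-2/3}$. Together with Theorem \ref{thm_local}, this proves rigidity. The family $\theta\mathcal B$ with $\delta=\sqrt\varepsilon$ gives $\lambda_1(H_k+\theta B)\le e_k+C\varepsilon$, because $M\le p\varepsilon^{3/2}$.
\end{proof}

\begin{lemma}\label{lem_conseq}
Let $H$ be $k$-rigid.

(1) We have $|\lambda_i(H)-e_k|\le Ln^{-2/3}$ for $i\le r$.

(2) For $j=1,2$ and $w\ge e_k+2Ln^{-2/3}$,
\[
\Big|\tr(w-H)^{-j}-p\int(w-x)^{-j}\nu_k(\mathrm dx)\Big|\le CL(w-e_k)^{-j}.
\]

(3) If $\omega-\omega_n\asymp h$, then $z_k(\omega)-e_k\asymp h^2$, and $G=(z_k(\omega)-H)^{-1}$ satisfies
\[
0<G\le Ch^{-2},\qquad \|G\|_F\le CD,\qquad |\tr G-pg(\omega)|\le D .
\]
\end{lemma}

\begin{proof}
By \eqref{eq_sqrt} and \eqref{eq_count}, $\cN_H(e_k-Ln^{-2/3})\ge cL^{3/2}-2L\ge r$. This proves (1).

For (2), integrate \eqref{eq_count} against $\phi'$, where $\phi(x)=(w-x)^{-j}$, over $x\le e_k+Ln^{-2/3}$. The term $L$ contributes at most $CL(w-e_k)^{-j}$. The other term contributes at most $2pn^{-2}\sup\phi'$, which is smaller.

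For (3), note that $t\ll h$, so $\omega-\omega_k\asymp h$. Hence $z_k(\omega)-e_k\asymp h^2\gg Ln^{-2/3}$ and $-f_k'(z_k(\omega))=-g'(\omega)/z_k'(\omega)\asymp1/h$. Now use (2) and $Lh^{-2}\ll D$.
\end{proof}

Finally we relate $Q$ to the additive model.

\begin{lemma}\label{lem_reduce}
Suppose Assumption \ref{ass_basic} holds, and let $a_k=\xi_k^2$. On $\Omega$ we have $\lambda_+\asymp1$, and the pair $(-E\Sigma^{-1},a)$ is regular for $|E-\lambda_+|\le c$. Take $A=-E\Sigma^{-1}$, where $E$ is the point of $\mathbb G$ nearest to $\lambda_+$. Then w.o.p.\ on $\Omega$, for $i\le r$, we have $|\lambda_i-\lambda_+|\le CLn^{-2/3}$ and
\begin{equation}\label{eq_reduce}
\gamma p^{2/3}(\lambda_i-\lambda_+)=(p\varpi_n)^{2/3}\big(\lambda_i(H_n)-e_n\big)+O(L^2n^{-1/3}).
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$ we have $\sfb_k\asymp\xi_k^2$ and $\sfd_i\asymp1/\lambda_+$. So $\av{\sfb^2}\av{\sfd^2}=1$ gives $\lambda_+\asymp1$. Take first $E=\lambda_+$ and $\omega=\lambda_+m_2(\lambda_+)$. Then $(\omega-A)^{-1}$ has eigenvalues $\sfd_i$, and \eqref{eq_system} gives
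\[
g(\omega)=-m_1(\lambda_+),\qquad b_k(\omega)=\sfb_k,\qquad z_n(\omega)=0,\qquad z_n'(\omega)=1-\av{\sfb^2}\av{\sfd^2}=0 .
\]
Hence this pair is regular, and so is the pair for $|E-\lambda_+|\le c$. Write $e(E)$ for its edge $e_n$. The implicit function theorem and \eqref{eq_derivs} give $|e''|\le C$ and, at $E=\lambda_+$,
\[
e=0,\qquad -e'=\kappa:=\av{\sfb^2}\av{\sigma^{-1}\sfd^2}\asymp1,\qquad \varpi_n^{-2}=\av{\sfb^3}+\av{\sfb^2}^3\av{\sfd^3}.
\]
In particular, $\gamma=\kappa\varpi_n^{2/3}$ at this point.

Let $\Lambda_i(E)$ be the $i$th eigenvalue of $-E\Sigma^{-1}+\sum_ka_k\bu_k\bu_k^*$. Apply Lemmas \ref{lem_rigid} and \ref{lem_conseq}(1) on the grid and use Lipschitz continuity in $E$. We find that w.o.p.\ on $\Omega$,
\[
|\Lambda_i(E)-e(E)|\le2Ln^{-2/3}\qquad\text{for }|E-\lambda_+|\le c/2,\ i\le r .
\]
By \eqref{eq_congruence} and Sylvester's law of inertia, $\Lambda_i(E)$ has the sign of $\lambda_i-E$. Hence $|\lambda_i-\lambda_+|\le CLn^{-2/3}$ and $\Lambda_i(\lambda_i)=0$.

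The function $\Lambda_1+\dots+\Lambda_i$ is convex. Put $\delta=n^{-1/3}$. Its chords over $[\lambda_+-2\delta,\lambda_+-\delta]$ and $[\lambda_++\delta,\lambda_++2\delta]$ both have slope $-i\kappa+O(L\delta)$. So the same is true of every chord inside $[\lambda_+-\delta,\lambda_++\delta]$. Taking differences in $i$, we obtain
\[
\Lambda_i(\lambda_+)=\Lambda_i(\lambda_+)-\Lambda_i(\lambda_i)=\kappa(\lambda_i-\lambda_+)+O(L^2/n).
\]
Moving $E$ to the grid changes $\Lambda_i$, $e_n$ and $\varpi_n$ by $O(n^{-2})$. This gives \eqref{eq_reduce}.
\end{proof}

\section{Main technical proofs}\label{sec_proofs}

We state three propositions, deduce the main results from them, and then prove them.

The first says that the edge is stable under a small change of the last directions. Fix $n_0<n$ and deterministic $\sfg,\wt\sfg\in[0,C]$. Let $(a_k,\bu_k)$ and $(\wt a_k,\wt\bu_k)$ be admissible for the same filtration. Let the symmetric matrices $H_{n_0},\wt H_{n_0}$ and the real number $z_{n_0}$ be $\cF_{n_0}$-measurable. For $k>n_0$ put
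\[
H_k=H_{k-1}+a_k\bu_k\bu_k^*,\qquad \wt H_k=\wt H_{k-1}+\wt a_k\wt\bu_k\wt\bu_k^*,\qquad b_k=\frac{a_k}{1-a_k\sfg},\qquad z_k=z_{k-1}+\frac{b_k}p,
\]
and $B_k=\frac p4\E_{k-1}(\bu_k-\wt\bu_k)(\bu_k-\wt\bu_k)^*$. For $k\ge n_0$ let $G_k=(z_k-H_k)^{-1}$, $\wt G_k=(z_k-\wt H_k)^{-1}$ and
\[
\Delta_k=\Big(G_k-\wt G_k,\ \tr(G_k-\wt G_k)-p(\sfg-\wt\sfg)\Big)\in\R^{p\times p}\oplus\R .
\]
We give this space its Euclidean norm. A condition below is understood to fail if a quantity in it is undefined.

\begin{proposition}\label{prop_stability}
W.o.p.\ the following implication holds. Suppose that $\|\Delta_{n_0}\|\le\sqrt\varepsilon D/2$ and that, for all $n_0<k\le n$,
\begin{itemize}
\item[(i)] $0\le b_k=\wt a_k/(1-\wt a_k\wt\sfg)\le C$ and $\sum_{n_0<j\le k}b_j^2\le Cpt$;
\item[(ii)] $G_{k-1}$ and $\wt G_{k-1}$ are positive definite, and their Frobenius norms, $|\tr G_{k-1}-p\sfg|$ and $|\tr\wt G_{k-1}-p\wt\sfg|$ are at most $CD$;
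\item[(iii)] $\tr B_kG_{k-1}^2\le C\varepsilon D^2$.
\end{itemize}
Suppose also that the top $r$ eigenvalues of $H_n$ and $\wt H_n$ lie in $[z_n-Ch^2,z_n)$. Then
\[
|\lambda_i(H_n)-\lambda_i(\wt H_n)|\le n^{-2/3}/\ell\qquad\text{for }i\le r .
\]
\end{proposition}

The second says that a Gaussian block erases the initial condition. Let $(A,a)$ and $(\wt A,\wt a)$ be deterministic regular pairs, and mark the objects of the second pair with a tilde. We say that the pairs are \emph{matched at $n_0$} if $t_{n_0}\asymp\wt t_{n_0}\asymp t$, $e_{n_0}=\wt e_{n_0}$, $\varpi_{n_0}=\wt\varpi_{n_0}$ and
\begin{equation}\label{eq_match}
\frac{a_k}{1-a_k\sfg}=\frac{\wt a_k}{1-\wt a_k\wt\sfg}\quad(k>n_0),\qquad\text{where } \sfg=f_{n_0}(e_{n_0}+h^2),\quad \wt\sfg=\wt f_{n_0}(e_{n_0}+h^2).
\end{equation}
For independent Gaussian vectors $\bv_j$, put $W_k=\sum_{n_0<j\le k}a_j\bv_j\bv_j^*$ and $\wt W_k=\sum_{n_0<j\le k}\wt a_j\bv_j\bv_j^*$.

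\begin{proposition}\label{prop_forget}
If the pairs are matched at $n_0$, then $|e_n-\wt e_n|\le Cth^2=o(n^{-2/3})$. Moreover, let $X$ and $\wt X$ be deterministic diagonal matrices with nonincreasing entries. W.o.p.\ the following implication holds. If $X+W_k$ and $\wt X+\wt W_k$ are $k$-rigid for their respective pairs for all $n_0\le k\le n$, then
\[
|\lambda_i(X+W_n)-\lambda_i(\wt X+\wt W_n)|\le Cn^{-2/3}/\ell\qquad\text{for }i\le r .
\]
\end{proposition}

The third identifies the limit in the Gaussian case.

\begin{proposition}\label{prop_gauss}
Let $(A,a)$ be a deterministic regular pair, and let $H=A+\sum_{k\le n}a_k\bv_k\bv_k^*$ with independent Gaussian $\bv_k$. Then $((p\varpi_n)^{2/3}(\lambda_i(H)-e_n))_{i\le r}$ converges in distribution to $F_{1,r}$, uniformly over regular pairs with given constants.
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
All our estimates are uniform in the feedback rule. So we may condition on $\zeta$ and drop it from the notation. Put $a_k=\xi_k^2$.

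\emph{Step 1: the coupling.} Fix $k$ and a question $\vartheta$. Let $\bx$ be Gaussian, let $\bu=\bx/|\bx|$, and put $\pi_s=\PP(\Phi_k(\vartheta,\bu)=s)$. Talagrand's inequality \cite{Talagrand} states that the squared quadratic Wasserstein distance from a law to $N(0,p^{-1}I)$ is at most $2/p$ times its relative entropy. The law of $\bx$ given the answer $s$ has relative entropy $\log(1/\pi_s)$. Using an optimal coupling for each $s$, we obtain a Gaussian vector $\bv$ that is \emph{independent of the answer} and satisfies
\[
\E|\bx-\bv|^2\le\frac2p\sum_s\pi_s\log\frac1{\pi_s}\le\frac{2M}p .
\]
Also $\E|\bu-\bx|^2\le\E(|\bx|^2-1)^2=2/p$. Let $\mathsf P_{k,\vartheta}$ be the law of $(\bu,\bv)$, and put $B_{k,\vartheta}=\frac p4\E(\bu-\bv)(\bu-\bv)^*$. Both vectors have covariance $p^{-1}I$, so
\[
0\le B_{k,\vartheta}\le I,\qquad \tr B_{k,\vartheta}\le M+1 .
\]
These matrices form a family $\mathcal B$ as in Lemma \ref{lem_rigid}.

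Now generate the model by drawing $(\bu_k,\bv_k)$ from $\mathsf P_{k,\vartheta_k}$ given the past, and let $(\cF_k)$ be the filtration of these pairs. This does not change the joint law of the directions and radii. Each of $\bu_k$ and $\bv_k$ is independent of $\cF_{k-1}$. Prescribing all the answers fixes all the questions and imposes one condition on each pair separately. Therefore, given $(s_1,\dots,s_n)$, the pairs are independent and every $\bv_k$ is Gaussian.

\emph{Step 2: replacing the last directions.} On $\Omega$, choose $E$ and $A$ as in Lemma \ref{lem_reduce}. Let $n_0$ be the largest index with $t_{n_0}\ge t$, so that $t_{n_0}\le2t$. Let $\omega$ be the point of $\mathbb G$ nearest to $\omega_n+h$. The triple $(E,n_0,\omega)$ is a function of the answers and takes polynomially many values. For each deterministic value of the triple, put
\[
\wt H_k=H_{n_0}+\sum_{n_0<j\le k}a_j\bv_j\bv_j^*\qquad(k\ge n_0).
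\]
Both $H_k$ and $\wt H_k$ come from admissible sequences. We apply Lemma \ref{lem_rigid} to both, and Proposition \ref{prop_stability} with $\wt a=a$, $\wt\bu_k=\bv_k$, $\sfg=\wt\sfg=g(\omega)$ and $z_k=z_k(\omega)$. By a union bound, their conclusions hold w.o.p.\ on $\Omega$ at the random triple.

We check the hypotheses of Proposition \ref{prop_stability}. We have $\Delta_{n_0}=0$, and (i) follows from Lemma \ref{lem_edge}. Condition (ii) and the condition on the top eigenvalues follow from Lemma \ref{lem_conseq}. Since $B_k=B_{k,\vartheta_k}\in\mathcal B$, inequality \eqref{eq_deloc} gives $\theta B_k\le G_{k-1}^{-1}+C\varepsilon$. Hence
\[
\theta\tr B_kG_{k-1}^2\le\tr G_{k-1}+C\varepsilon\|G_{k-1}\|_F^2\le C(h+\varepsilon)D^2,
\]
which gives (iii). So w.o.p.\ on $\Omega$,
\begin{equation}\label{eq_step2}
|\lambda_i(H_n)-\lambda_i(\wt H_n)|\le n^{-2/3}/\ell\qquad(i\le r).
\end{equation}

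\emph{Step 3: forgetting the past.} Put $n_0=0$ outside $\Omega$. Let $\mathcal G$ be the $\sigma$-field generated by all the answers and by the $\bu_k$ with $k\le n_0$. Condition on $\mathcal G$ and work on $\Omega$. Then $A$, $a$, $n_0$ and $H_{n_0}$ are fixed, while the $\bv_k$ with $k>n_0$ are independent Gaussian vectors. Let $X$ be the diagonal matrix of the eigenvalues of $H_{n_0}$. By rotational invariance, the spectra of $(\wt H_k)_{k\ge n_0}$ have the same conditional joint law as those of $(X+W_k)_{k\ge n_0}$. In particular, the conditional probability that some $X+W_k$ is not $k$-rigid tends to zero in probability.

Let $\wt X$ be the diagonal matrix of the eigenvalues of $A+\sum_{k\le n_0}a_k\bw_k\bw_k^*$, where the $\bw_k$ are new independent Gaussian vectors. The spectra of $\wt X+W_k$ are distributed as in the fully Gaussian model with the frozen radii. By Lemma \ref{lem_rigid} they are $k$-rigid w.o.p. The pair $(A,a)$ is matched with itself. So Proposition \ref{prop_forget} shows that the top $r$ eigenvalues of $X+W_n$ and $\wt X+W_n$ differ by $o(n^{-2/3})$, with conditional probability tending to one in probability.

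Combining this with Proposition \ref{prop_gauss}, \eqref{eq_step2} and \eqref{eq_reduce}, and using the continuity of $F_{1,r}$, we obtain
\begin{equation}\label{eq_strong}
\mathbf 1_\Omega\,\Big|\PP\Big(\gamma p^{2/3}(\lambda_i-\lambda_+)\le x_i,\ i\le r\ \Big|\ \mathcal G\Big)-F_{1,r}(x)\Big|\longrightarrow0\quad\text{in }L^1 .
\end{equation}
The radii are $\mathcal G$-measurable and determine $\Omega$. So \eqref{eq_main} follows by averaging.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_sharp}]
Part (1) is contained in Lemma \ref{lem_reduce}. For part (2), fix $\delta>0$ and an integer $J$, and put $n_j=\lceil n/2+jn/(2J)\rceil$ for $1\le j\le J$. Let $\chi_j$ be the value of $\gamma p^{2/3}(\lambda_1-\lambda_+)$ for the deterministic radii $\xi_k=\mathbf 1\{k\le n_j\}$. By Remark \ref{rem_regular}, these radii satisfy \eqref{eq_Omega} with a $\tau$ that does not depend on $J$. For them, the index $n_0$ of the preceding proof is $n_j-o(n)$. So \eqref{eq_strong} shows that $\chi_1,\dots,\chi_J$ converge jointly to independent TW variables. (For the GUE minor process, such decorrelation is studied in \cite{PZ}.)

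Let $\zeta$ have law $\pi$. Let $s_k$ encode $\bu_k$ with its coordinates rounded to multiples of $n^{-3}$, which takes $O(p\log n)$ bits. The answers up to time $n_j$ determine a number $\wh\chi_j=\chi_j+O(n^{-1/2})$. Set $\xi_k=1$ up to the first $n_j$ at which $|\wh\chi_j-\zeta|\le\delta$, and $\xi_k=0$ afterwards. If there is no such $j$, set all radii equal to one. These radii satisfy Assumptions \ref{ass_basic} and \ref{ass_bits}, and $\Omega$ always holds. The probability that there is no such $j$ converges to
\[
\int\big(1-F_{1,1}(y+\delta)+F_{1,1}(y-\delta)\big)^J\,\pi(\mathrm dy).
\]
The TW law has full support, so this is less than $\delta$ for large $J$. Then
\[
\limsup_n\PP\big(|\gamma p^{2/3}(\lambda_1-\lambda_+)-\zeta|>2\delta\big)\le\delta .
\]
It remains to let $\delta$ tend to zero slowly enough with $n$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_state}]
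Run the recursion again, rounding the state to multiples of $n^{-6}$ at the start and after each step. Mark the new objects with a hat. Assumption \ref{ass_bits} holds with $\vartheta_k=\wh\bx_{k-1}$, $s_k=\wh\bx_k$ and $M=O(d\log n)$. By induction, $\E\|\bx_k-\wh\bx_k\|_\infty\le(k+1)n^{-6}$. So with probability $1-o(1)$ we have $\max_k|\xi_k^2-\wh\xi_k^2|\le n^{-1}$ and $\|Q-\wh Q\|\le C/n$.

Suppose that this event and $\Omega$ hold. Consider the equations $z_n(\omega)=z_n'(\omega)=0$ for the pair $(-E\Sigma^{-1},\wh\xi^2)$, in the domain where $\omega>\lambda_1(A)$ and $\max_ka_kg(\omega)<1$. By the stability of regularity and $\kappa\asymp1$, they have a solution $(E,\omega)$ within $O(1/n)$ of $(\lambda_+,\lambda_+m_2(\lambda_+))$. There is no other solution, because $z_n$ is strictly convex in $\omega$ and strictly decreasing in $E$. By Lemma \ref{lem_known}, this solution is $(\wh\lambda_+,\wh\lambda_+\wh m_2(\wh\lambda_+))$. Hence $\lambda_+$, $m_1(\lambda_+)$, $m_2(\lambda_+)$ and $\gamma$ change by $O(1/n)$. Now apply Theorem \ref{thm_main} to the rounded model, with $\tau/2$ in place of $\tau$.
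\end{proof}

\subsection{Proof of Proposition \ref{prop_stability}}

We use the three lemmas of Section \ref{sec_tools}. Put $\Delta_*=\sqrt\varepsilon D=n^{2/3-o(1)}$. Call $k>n_0$ \emph{active} if (i)--(iii) hold at all steps up to $k$ and $\|\Delta_j\|\le\Delta_*$ for $n_0\le j<k$. This event belongs to $\cF_{k-1}$. Fix an active $k$, condition on $\cF_{k-1}$, and write $G=G_{k-1}$, $b=b_k$, $\bu=\bu_k$, and so on. Put
\[
R=(G^{-1}+b/p)^{-1},\qquad Y=\bu^*R\bu-\sfg,
\]
and define $\wt R$ and $\wt Y$ likewise. Then $R$ commutes with $G$, and $0<R\le G$. Moreover,
\[
R-\wt R=(1+bG/p)^{-1}(G-\wt G)(1+b\wt G/p)^{-1},\qquad R=G-\frac bpRG .
\]
Since $D\le p$, these identities, (ii) and Lemma \ref{lem_quad} give
\begin{equation}\label{eq_Rbounds}
\|R-\wt R\|_F+\big|\tr(R-\wt R)-p(\sfg-\wt\sfg)\big|\le C\Delta_*,\qquad \|Y\|_{L^q}+\|\wt Y\|_{L^q}\le CqD/p .
\end{equation}

Let $\beta(y)=\bar y/(1-b\bar y)$, where $\bar y$ is $y$ truncated to a fixed small interval $[-c,c]$ on which $|b\bar y|\le1/2$. The function $\beta$ is $4$-Lipschitz and vanishes at zero. By \eqref{eq_Rbounds}, w.o.p.\ neither $Y$ nor $\wt Y$ is truncated at any active step. On that event, Lemma \ref{lem_step} shows that the increment of $G-\wt G$ is
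\begin{equation}\label{eq_incr}
(U-\E_{k-1}U)+(V-\E_{k-1}V)+(\E_{k-1}V+S),
\end{equation}
where
\begin{gather*}
U=b\big(R\bu\bu^*R-\wt R\wt\bu\wt\bu^*\wt R\big),\qquad V=b^2\big(\beta(Y)R\bu\bu^*R-\beta(\wt Y)\wt R\wt\bu\wt\bu^*\wt R\big),\\
S=-b^2p^{-2}\big(R^2G-\wt R^2\wt G\big).
\end{gather*}
The increment of $\Delta$ is the image of \eqref{eq_incr} under the linear map $P\mapsto(P,\tr P)$. We have $\|(P,\tr P)\|\le2\|P\|_{\tr}$, where $\|\cdot\|_{\tr}$ is the trace norm. By (i),
\begin{equation}\label{eq_clock}
\sum_{k\text{ active}}b_k^2D^2/p^2\le Ct/h=C\ell^{-8}.
\end{equation}

We first bound the martingale terms. We have $\|U\|_{\tr}\le b|R\bu-\wt R\wt\bu|\,(|R\bu|+|\wt R\wt\bu|)$. Write $R\bu-\wt R\wt\bu=R(\bu-\wt\bu)+(R-\wt R)\wt\bu$. Then (iii) and \eqref{eq_Rbounds} give
\[
\E_{k-1}|R\bu-\wt R\wt\bu|^2\le\frac8p\tr B_kR^2+\frac2p\|R-\wt R\|_F^2\le\frac{C\Delta_*^2}p .
\]
By Lemma \ref{lem_quad}, $|R\bu|+|\wt R\wt\bu|\le C\ell D/\sqrt p$ outside an event of conditional probability $\exp(-\ell^2)$. That event contributes a negligible amount, by the Cauchy--Schwarz inequality. Hence
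\[
\E_{k-1}\|U\|_{\tr}^2\le C\ell^2b^2D^2\Delta_*^2/p^2 .
\]
The same lemma shows that the $L^q$ norms of $\|U\|_{\tr}$ and $\|V\|_{\tr}$ are at most $CqD^2/p\le Cqn^{1/3}$ and $Cq^2D^3/p^2\le Cq^2$, respectively. By \eqref{eq_clock} and Lemma \ref{lem_mart}, w.o.p.\ all partial sums of the martingale terms over active steps have norm at most
\begin{equation}\label{eq_martbound}
C\ell^2\big(\ell^{-3}\Delta_*+n^{1/2}\big)\le C\Delta_*/\ell .
\end{equation}

We next bound the drift. Telescoping gives $\|S\|_{\tr}\le Cb^2D^2\Delta_*/p^2$. The expectation $\E_{k-1}V$ depends only on the marginal laws of $\bu$ and $\wt\bu$. So we may compute it with $\bu=\varrho\bw$ and $\wt\bu=\wt\varrho\bw$, where $\bw$ is spherical and the lengths $\varrho,\wt\varrho$ are independent of $\bw$. Here $\varrho^2$ and $\wt\varrho^2$ equal $1+O(p^{-1/2})$ in every fixed $L^q$. For this coupling, Lemma \ref{lem_quad}, \eqref{eq_Rbounds} and $\sqrt p\le\Delta_*$ give
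\[
\|Y-\wt Y\|_{L^2}\le C\Delta_*/p,\qquad \Big\|\,\|R\bu\bu^*R-\wt R\wt\bu\wt\bu^*\wt R\|_{\tr}\Big\|_{L^2}\le CD\Delta_*/p .
\]
Also $\||R\bu|^2\|_{L^2}\le CD^2/p$ and $\|\beta(\wt Y)\|_{L^2}\le CD/p$. It follows that $\|\E_{k-1}V\|_{\tr}\le Cb^2D^2\Delta_*/p^2$. By \eqref{eq_clock}, the total drift is at most $C\ell^{-8}\Delta_*$.

Together with \eqref{eq_martbound}, this shows that w.o.p.\ $\|\Delta_k-\Delta_{n_0}\|\le C\Delta_*/\ell$ for every active $k$. Under the hypotheses, induction shows that every step is active and $\|G_n-\wt G_n\|\le\Delta_*$. Both matrices are positive definite, so Weyl's inequality gives
\[
|\lambda_i(H_n)-\lambda_i(\wt H_n)|\le(z_n-\lambda_i(H_n))(z_n-\lambda_i(\wt H_n))\,\Delta_*\le Ch^4\sqrt\varepsilon D\le C\ell^{-11/2}n^{-2/3}
\]
for $i\le r$. \qed

\subsection{Proof of Proposition \ref{prop_forget}}

Write $e=e_{n_0}$ and $f=f_{n_0}$, and let $b_k$ be the common value in \eqref{eq_match}. Define
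\[
Z(w)=w+\frac1p\sum_{k>n_0}\frac{a_k}{1-a_kf(w)}=w+\frac1p\sum_{k>n_0}\frac{b_k}{1-b_k(f(w)-\sfg)},
\]
and define $\wt Z$ likewise. By \eqref{eq_subord}, $Z(z_{n_0}(\omega))=z_n(\omega)$. Since $z_{n_0}(\omega_n)-e\asymp t^2\ll h^2$, the number $e_n$ is the minimum of $Z$ on $[e,e+h^2]$. Similarly, $\wt e_n$ is the minimum of $\wt Z$ there. On this interval, \eqref{eq_sqrt} gives $(f-\sfg)-(\wt f-\wt\sfg)=O(h^2)$. Hence $|Z-\wt Z|\le Cth^2$, which proves the first claim.

For the second claim we may assume that $X$ and $\wt X$ are $n_0$-rigid, and we work on the event in the hypothesis. We pass from $X$ to $\wt X$ by exchanging first the entries near the edge and then the rest.

\emph{Step 1: an intermediate matrix.} Let $x_i$ and $\wt x_i$ be the diagonal entries. Put $\delta=n^{-1/2}$, $\mathcal M(x)=p\nu_{n_0}((x,\infty))$ and $\wt{\mathcal M}(x)=p\wt\nu_{n_0}((x,\infty))$. For $x\ge e-2\delta$, the matching, \eqref{eq_sqrt} and \eqref{eq_count} give
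\begin{equation}\label{eq_near}
|\mathcal M(x)-\wt{\mathcal M}(x)|\le Cp(e-x)_+^2\le C,\qquad |\cN_X(x)-\mathcal M(x)|+|\cN_{\wt X}(x)-\mathcal M(x)|\le3L .
\end{equation}
Let $i_0=\cN_X(e-\delta)$ and
\[
\wh X=\operatorname{diag}(\wt x_1,\dots,\wt x_{i_0},x_{i_0+1},\dots,x_p).
\]
The function $\mathcal M$ varies by at least $cn^{1/4}$ on each of $[e-2\delta,e-\delta]$ and $[e-\delta,e-\delta/2]$. So $x_i,\wt x_i>e-2\delta$ for $i\le i_0$, and $x_i,\wt x_i\le e-\delta/2$ for $i>i_0$. It follows that
\begin{equation}\label{eq_hybrid}
|\cN_{\wh X}-\cN_X|=|\min(\cN_{\wt X},i_0)-\min(\cN_X,i_0)|\le3L\ \text{ on }\R,\qquad \cN_{\wh X}=\cN_{\wt X}\ \text{ on }[e-\delta/2,\infty).
\end{equation}
For $i\le i_0$, \eqref{eq_near} gives $|\mathcal M-i|\le3L$ strictly between $x_i$ and $\wt x_i$. But $\mathcal M$ varies by at least $cL^{3/2}$ on any subinterval of $[e-2\delta,e]$ of length $Ln^{-2/3}$. Since $x_i,\wt x_i\le e+Ln^{-2/3}$, we conclude that
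\begin{equation}\label{eq_hatnorm}
\|\wh X-X\|\le3Ln^{-2/3}.
\end{equation}

\emph{Step 2: from $X$ to $\wh X$.} Put $X_\alpha=X+\alpha(\wh X-X)$. We claim that this perturbation can be magnified $K$ times without spoiling the upper bound on the spectrum. That is, w.o.p.
\begin{equation}\label{eq_extrap}
\lambda_1(X_\alpha+W_n)\le e_n+Ln^{-2/3}\qquad\text{for }\alpha\in\{K,1-K\}.
\end{equation}
Let $w_1=z_{n_0}(\omega_n+n^{-1/3})$ and $w_2=z_{n_0}(\omega_n+2n^{-1/3})$. By Lemma \ref{lem_edge}, both points satisfy $w-e\asymp t^2$, $|f'(w)|\asymp1/t$ and $1-a_kf(w)\ge c$. The same lemma and the chain rule give
\begin{equation}\label{eq_Zvalues}
Z'(w_1)\asymp\frac{n^{-1/3}}t=\ell^{-19},\qquad Z(w_2)\le e_n+Cn^{-2/3},\qquad f(w_1)-f(w_2)\asymp n^{-1/3}.
\end{equation}
By \eqref{eq_hatnorm}, $\|X_\alpha-X\|\le3KLn^{-2/3}\ll t^2$. So for $\phi(x)=(w-x)^{-j}$, with $j\in\{1,2\}$ and $w\in\{w_1,w_2\}$, we have
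\begin{align*}
|\tr\phi(X_\alpha)-\tr\phi(X)|&\le CK\sum_{i\le i_0}|\phi(\wt x_i)-\phi(x_i)|\\
&=CK\int_{-\infty}^{e+Ln^{-2/3}}\phi'\,\big|\min(\cN_{\wt X},i_0)-\min(\cN_X,i_0)\big|\,\mathrm dx\le CKLt^{-2j}.
\end{align*}
Let $g_\alpha$ and $Z_\alpha$ be the functions $g$ and $z_n$ of \eqref{eq_char} for the pair $(X_\alpha,(a_k\mathbf 1\{k>n_0\}))$. Thus $Z_\alpha$ is $Z$ with $f$ replaced by $g_\alpha$. The last display and Lemma \ref{lem_conseq}(2) show that, at $w_1$ and $w_2$,
\[
|g_\alpha-f|\le\frac{CKL}{pt^2}\le C\ell^{-19}n^{-1/3},\qquad |g_\alpha'-f'|\le\frac{CKL}{pt^4}.
\]
Since $t_{n_0}\le Ct$, it follows that
\[
|Z_\alpha-Z|\le Ct|g_\alpha-f|\le Cn^{-2/3},\qquad |Z_\alpha'-Z'|\le Ct|g_\alpha'-f'|+C|g_\alpha-f|\le C\ell^{-38}.
\]
Therefore \eqref{eq_Zvalues} also holds for $Z_\alpha$ and $g_\alpha$. In particular, $w_1$ is $n$-stable for this pair. Theorem \ref{thm_barrier}, with the points $w_1<w_2$ and $\mathcal B=\{0\}$, now gives \eqref{eq_extrap}.

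For $i\le r$, the function $F(\alpha)=\sum_{j\le i}(\lambda_j(X_\alpha+W_n)-e_n)$ is convex. Hence
\[
\frac{F(1)-F(1-K)}K\le F(1)-F(0)\le\frac{F(K)-F(0)}K .
\]
By \eqref{eq_extrap}, $F(K)$ and $F(1-K)$ are at most $CLn^{-2/3}$. By Lemma \ref{lem_conseq}(1) and \eqref{eq_hatnorm}, $F(0)$ and $F(1)$ are at least $-CLn^{-2/3}$. So $|F(1)-F(0)|\le CLn^{-2/3}/K$. Taking differences in $i$, we get
\begin{equation}\label{eq_nearswap}
|\lambda_i(\wh X+W_n)-\lambda_i(X+W_n)|\le Cn^{-2/3}/\ell\qquad(i\le r).
\end{equation}

\emph{Step 3: from $\wh X$ to $\wt X$.} We apply Proposition \ref{prop_stability} to $H_k=\wh X+W_k$ and $\wt H_k=\wt X+\wt W_k$, with $z_{n_0}=e+h^2$. The two sequences use the same directions, so $B_k=0$. Condition (i) holds by the matching.

For each of the two pairs, the sequence $z_k$ equals $z_k(\omega)$ for a point with $\omega-\omega_n\asymp h$. Hence Lemma \ref{lem_conseq} gives (ii), and the condition on the top eigenvalues, for $\wt X+\wt W_k$ and for $X+W_k$. Both pass from $X$ to $\wh X$ by \eqref{eq_hatnorm} and the resolvent identity. Indeed, $Ln^{-2/3}\ll h^2$, so the resolvent stays positive definite and its Frobenius norm at most doubles. Its trace changes by at most $CLn^{-2/3}D^2\le D$.

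It remains to bound $\Delta_{n_0}$. Let $\phi(x)=(e+h^2-x)^{-1}$. For $x\le e-\delta/2$, both $\cN_X(x)$ and $\cN_{\wt X}(x)$ are at most $Cp(e-x)^{3/2}$. A dyadic summation gives
\[
\|\phi(\wh X)-\phi(\wt X)\|_F^2\le\sum_{i>i_0}\big(\phi(x_i)^2+\phi(\wt x_i)^2\big)\le Cp\delta^{-1/2}\le Cn^{5/4}.
\]
The scalar component of $\Delta_{n_0}$ equals
\[
\int_{-\infty}^{e+Ln^{-2/3}}\phi'\,\big[(\cN_{\wh X}-\mathcal M)-(\cN_{\wt X}-\wt{\mathcal M})\big]\,\mathrm dx .
\]
On $x\ge e-\delta/2$, the integrand is $O(p)$ by \eqref{eq_near} and \eqref{eq_hybrid}, so this range contributes $O(p\delta)$. The remaining range contributes $O(L/\delta)$ by \eqref{eq_count} and \eqref{eq_hybrid}. Thus $\|\Delta_{n_0}\|\le Cn^{5/8}\ll\sqrt\varepsilon D$. Proposition \ref{prop_stability} and \eqref{eq_nearswap} complete the proof. \qed

\subsection{Proof of Proposition \ref{prop_gauss}}

We use the following known case; see \cite[Theorem 2.4 and Remark 2.6]{LS} and also \cite[Corollary 3.19]{KY}. Suppose that $p/n$ converges in $(0,\infty)$ and that $c\le\wt a_k\le C$. Let $x\in(0,1/\max_k\wt a_k)$ solve $x^2\av{\wt b^2}=1$, where $\wt b_k=\wt a_k/(1-\wt a_kx)$, and suppose that $x\max_k\wt a_k\le1-c$. Then
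\[
\Big(p^{2/3}\big(\av{\wt b^3}+x^{-3}\big)^{-1/3}\Big[\lambda_i\Big(\sum_k\wt a_k\bv_k\bv_k^*\Big)-x^{-1}-\av{\wt b}\Big]\Big)_{i\le r}
\]
converges in distribution to $F_{1,r}$. By \eqref{eq_derivs}, this is Proposition \ref{prop_gauss} for pairs in which the matrix is a multiple of $I$ and the weights are bounded below. In that case $x=g(\omega_n)$.

It suffices to prove the proposition along an arbitrary sequence of regular pairs for which $p/n$ converges. The law of $H$ does not depend on the order of the $a_k$, so we take them nondecreasing. Let $n_0$ be the largest index with $t_{n_0}\ge t$. A positive fraction of the $a_k$ are at least $c$. Hence $n-n_0=o(n)$ and $a_k\asymp1$ for $k>n_0$.

We construct a matched pair. Put $\wt A=\beta I$ and $\wt a_k=\alpha$ for $k\le n_0$. Then $\wt\nu_{n_0}$ is a dilated and translated Marchenko--Pastur law. Its square root coefficient is $\alpha^{-3/2}$ times a number of order one. So we can choose $\alpha\asymp1$ and $\beta=O(1)$ such that $\wt\varpi_{n_0}=\varpi_{n_0}$ and $\wt e_{n_0}=e_{n_0}$. With the remaining weights set to zero this pair is regular, since $\alpha\wt g=1/(1+\sqrt{n_0/p})$ at its critical point $\wt\omega_{n_0}$.

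Now define $\sfg$ and $\wt\sfg$ as in \eqref{eq_match}. For $k>n_0$ put
\[
b_k=\frac{a_k}{1-a_k\sfg},\qquad \wt a_k=\frac{b_k}{1+b_k\wt\sfg}\asymp1 .
\]
Then \eqref{eq_match} holds, and $1-\wt a_k\wt g(\wt\omega_{n_0})=(1+b_k\wt\sfg)^{-1}+O(h)\ge c$. The new weights change $\wt z_n'$ by $O(t)$ near $\wt\omega_{n_0}$. Hence $(\wt A,\wt a)$ is regular, and it is matched with $(A,a)$ at $n_0$.

Let $X$ and $\wt X$ be the diagonal matrices of the eigenvalues of the two Gaussian models at time $n_0$. They are independent of the $\bv_k$ with $k>n_0$. By rotational invariance, the spectra of $X+W_k$ and of $\wt X+\wt W_k$ are distributed as in the respective models. They are $k$-rigid w.o.p.\ by Lemma \ref{lem_rigid}. Proposition \ref{prop_forget} shows that the top $r$ eigenvalues, and the two edges, differ by $o(n^{-2/3})$. Also $\varpi_n=\wt\varpi_n+O(t)$ by Lemma \ref{lem_edge}. The known case applies to $(\wt A,\wt a)$, and the proposition follows. \qed

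\appendix

\section{Proof of the local laws}\label{sec_app}

\subsection{Basic tools and auxiliary lemmas}\label{sec_tools}

\begin{lemma}\label{lem_quad}
Let $\bu$ be spherical or Gaussian, let $P$ be a deterministic complex matrix, and let $q\ge2$. Then
\[
\|\bu^*P\bu-p^{-1}\tr P\|_{L^q}\le Cq\|P\|_F/p,\qquad \big\||P\bu|\big\|_{L^q}\le C\sqrt{q/p}\,\|P\|_F .
\]
\end{lemma}

\begin{proof}
The Gaussian case is the Hanson--Wright inequality. A Gaussian vector is $\varrho\bu$ with $\bu$ spherical, $\varrho$ independent of $\bu$ and $\E\varrho^2=1$. So the spherical case follows from Jensen's inequality, conditionally on $\bu$.
\end{proof}

\begin{lemma}\label{lem_mart}
Let $d_1,\dots,d_n$ be martingale differences in a Euclidean space, and let $q=\ell^2$. Suppose that $\sum_k\E_{k-1}\|d_k\|^2\le v^2$ almost surely and $\max_k\|\,\|d_k\|\,\|_{L^q}\le v$, for a deterministic $v$. Then w.o.p.\ $\max_k\|d_1+\dots+d_k\|\le C\ell^2v$.
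\end{lemma}

\begin{proof}
The Burkholder--Rosenthal inequality in Hilbert space \cite[Theorem 4.1]{Pinelis} bounds the $L^q$ norm of the maximum by
\[
Cq\Big\|\max_k\|d_k\|\Big\|_{L^q}+C\sqrt q\,\Big\|\Big(\sum_k\E_{k-1}\|d_k\|^2\Big)^{1/2}\Big\|_{L^q},
\]
with an absolute constant $C$. Since $n^{1/q}\le2$, this is at most $Cqv$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem_step}
Let $b=a/(1-a\sfg)$, $R=(G^{-1}+b/p)^{-1}$ and $Y=\bu^*R\bu-\sfg$, and assume $bY\ne1$. Then
\[
\Big(G^{-1}+\frac bp-a\bu\bu^*\Big)^{-1}-G=bR\Big(\bu\bu^*-\frac Ip\Big)R+\frac{b^2Y}{1-bY}R\bu\bu^*R-\frac{b^2}{p^2}R^2G .
\]
\end{lemma}

\begin{proof}
We have $a/(1-a\bu^*R\bu)=b/(1-bY)$. By the Sherman--Morrison formula, the inverse on the left is $R+b(1-bY)^{-1}R\bu\bu^*R$. Using $G-R=(b/p)RG$ twice gives $R-G=-(b/p)R^2-(b/p)^2R^2G$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_local}}

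\emph{Step 1: one characteristic.} Fix a deterministic $\omega\in\mathbb C_+$. Write $g=g(\omega)$, $b_k=b_k(\omega)$ and $z_k=z_k(\omega)$. Because we fix the initial point and not the final one, $z_k$ is $\cF_{k-1}$-measurable. Put
\[
\rho=-\im g>0,\qquad \eta_k=\im z_k,\qquad N_k=p\rho\eta_k,\qquad \delta_k=\rho b_k .
\]
Since $\im b_k=-\rho|b_k|^2$, we have
\begin{equation}\label{eq_Nk}
N_{k-1}-N_k=|\delta_k|^2\le1,\qquad N_0\le p .
\end{equation}
While $\eta_k>0$, let $G_k=(z_k-H_k)^{-1}$ and $\Theta_k=(p^{-1}\tr G_k-g)/\rho$. Thus $\Theta_0=0$. We claim that w.o.p.
\begin{equation}\label{eq_theta}
|\Theta_k|\le C\ell^5/N_k\qquad\text{for all $k$ with }N_k\ge\ell^7 .
\end{equation}

Call $k$ \emph{active} if $N_k\ge\ell^7$ and $|\Theta_j|\le1/\ell$ for all $j<k$. This event belongs to $\cF_{k-1}$. For an active $k$, let $R=(z_k-H_{k-1})^{-1}$. Then $R=G_{k-1}(1-b_kR/p)$ and $\|b_kR/p\|\le1/N_k$. The Ward identity $\|G_{k-1}\|_F^2=-\im\tr G_{k-1}/\eta_{k-1}$ therefore gives
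\begin{equation}\label{eq_ward}
\max\big\{\|G_{k-1}\|_F^2,\|R\|_F^2\big\}\le(1+2/\ell)\,p\rho/\eta_k .
\end{equation}
Put $y=(\bu_k^*R\bu_k-g)/\rho$ and $w=\eta_k\bu_k^*R^2\bu_k/\rho$. Write $y=y_0+y_1$ and $w=w_0+w_1$, where $y_0=\E_{k-1}y$ and $w_0=\E_{k-1}w$. By \eqref{eq_ward} and Lemma \ref{lem_quad}, conditionally on $\cF_{k-1}$,
\begin{equation}\label{eq_yw}
|y_0|\le|\Theta_{k-1}|+2/N_k,\qquad |w_0|\le1+2/\ell,\qquad \|y_1\|_{L^q}+\|w_1\|_{L^q}\le CqN_k^{-1/2}.
\end{equation}
In particular, w.o.p.\ $|y_1|+|w_1|\le C\ell^2N_k^{-1/2}\le1/\ell$ at every active step. Taking the trace in Lemma \ref{lem_step}, we then get
\[
\Theta_k-\Theta_{k-1}=\frac{\delta_kw_1}{N_k}+\frac{\delta_k^2}{N_k}\,\frac{yw}{1-\delta_ky}+O\Big(\frac{|\delta_k|^2}{N_k^2}\Big).
\]
Define martingale differences by $d_k=(\delta_kw_1+\delta_k^2w_0y_1)/N_k$ for active $k$, and $d_k=0$ otherwise. Since
\[
\frac{yw}{1-\delta_ky}-w_0y_1=y_0w_0+yw_1+O(|y|^2),
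\]
the bounds above give
\begin{equation}\label{eq_onestep}
|\Theta_k-\Theta_{k-1}-d_k|\le\frac{|\delta_k|^2}{N_k}\Big[\Big(1+\frac C\ell\Big)|\Theta_{k-1}|+\frac{C\ell^4}{N_k}\Big].
\end{equation}

By \eqref{eq_Nk}, for $N\ge\ell^7$ we have
\begin{equation}\label{eq_sums}
\sum_{k:N_k\ge N}\frac{|\delta_k|^2}{N_k^3}\le\frac C{N^2},\qquad \sum_{k:N_k\ge N}\frac{|\delta_k|^2}{N_k}\le C\ell .
\end{equation}
Apply Lemma \ref{lem_mart} to $d_k\mathbf 1\{N_k\ge N\}$ with $v=C/N$, for each $N\le p$ of the form $2^j\ell^7$. We find that w.o.p.\ $|d_1+\dots+d_k|\le C\ell^2/N_k$ for every active $k$.

Put $\Xi_k=N_k|\Theta_k-d_1-\dots-d_k|$. Multiply \eqref{eq_onestep} by $N_k$ and use $N_k+|\delta_k|^2=N_{k-1}$. This gives
\[
\Xi_k\le\Big(1+\frac{C|\delta_k|^2}{\ell N_k}\Big)\Xi_{k-1}+\frac{C\ell^4|\delta_k|^2}{N_k}.
\]
By \eqref{eq_sums}, the product of the growth factors is bounded, and $\Xi_k\le C\ell^5$. So $|\Theta_k|\le C\ell^5/N_k\le1/\ell$ for every active $k$. By induction, every $k$ with $N_k\ge\ell^7$ is active. This proves \eqref{eq_theta}.

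\emph{Step 2: all spectral parameters.} Let $z=x+\ri\eta$ be in the stated domain, and write $z=z_k(\omega)$ with $\omega\in\mathbb C_+$. Then $\im\omega\ge\eta\ge n^{-4}$ and $\rho=|\im f_k(z)|\ge n^{-C}$. Since $|b_j|\le1/\rho$, we also have $|\omega|\le n^C$. On the set $\{|\omega|\le n^C,\ \im\omega\ge n^{-4}\}$, the functions $g$ and $z_k$ are Lipschitz with a deterministic constant polynomial in $n$. The same holds for $\tr(z-H_k)^{-1}$ on $\{\im z\ge n^{-4}/2\}$. Applying \eqref{eq_theta} on a net of polynomial size, we obtain w.o.p.
\begin{equation}\label{eq_bulk}
|\tr(z-H_k)^{-1}-pf_k(z)|\le C\ell^5/\eta\qquad\text{whenever }p\eta|\im f_k(z)|\ge2\ell^7 .
\end{equation}

For fixed $x$, both $p\eta|\im f_k(z)|$ and $\eta|\im\tr(z-H_k)^{-1}|$ are nondecreasing in $\eta$. The first exceeds $2\ell^7$ at $\eta=n$. Suppose that it is less than $2\ell^7$ at $\eta$, and let $\eta_*>\eta$ be a height at which it equals $2\ell^7$. By \eqref{eq_bulk}, the second is at most $3\ell^7$ at $\eta_*$. Hence, at any height $y\le\eta_*$, the $z$-derivatives of $pf_k$ and $\tr(z-H_k)^{-1}$ are at most $3\ell^7/y^2$ in modulus. Integrating from $\eta$ to $\eta_*$ proves the first bound in \eqref{eq_local}. The difference in the second bound is $O(1)$ at $\eta=n$, because both measures are supported in $[-C,C]$. Integrating the first bound in $\eta$ proves the second.

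Finally, take $\eta=n^{-4}$. For $|x-y|\ge n^{-2}/2$ we have $\pi^{-1}\im\log(x+\ri\eta-y)=\mathbf 1\{y>x\}+O(n^{-2})$, and the left side always lies in $[0,1]$. Take imaginary parts in the second bound of \eqref{eq_local} at $x\pm n^{-2}/2$. This gives
\[
p\nu_k((x+n^{-2},\infty))-C\ell^8\le\cN_{H_k}(x)\le p\nu_k((x-n^{-2},\infty))+C\ell^8
\]
for $|x|\le C$. For other $x$ the bound is trivial, and \eqref{eq_count} follows. \qed

\subsection{Proof of Theorem \ref{thm_barrier}}

Write $g=g(\omega)$, so that $g\asymp1$. For a symmetric matrix $P$, put
\[
\mathcal I(P)=(2\pi)^{-p/2}\int_{pg-1\le|\bx|^2\le pg}\exp(\bx^*P\bx/2)\,\mathrm d\bx .
\]
If $|\bx|^2\le pg$ and $a_kg<1$, then
\[
\E_{k-1}\exp\big(a_k(\bx^*\bu_k)^2/2\big)\le(1-a_kg)^{-1/2}.
\]
For Gaussian $\bu_k$ this is a direct computation. The spherical case follows from Jensen's inequality, as in Lemma \ref{lem_quad}. Therefore $\mathcal I(H_k+B)\prod_{j\le k}(1-a_jg)_+^{1/2}$ is a nonnegative supermartingale. By the maximal inequality and a union bound, the following holds with probability at least $1-\exp(-\ell^2)$. For all $B\in\mathcal B$ and all $k$ such that $\omega$ is $k$-stable,
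\begin{equation}\label{eq_ville}
2\log\mathcal I(H_k+B)\le2\log\mathcal I(A+B)-\sum_{j\le k}\log(1-a_jg)+2\ell^2+2\log|\mathcal B| .
\end{equation}

We now evaluate $\mathcal I$. Let $\|P\|\le C$, let $\bw\sim N(0,I)$, and put $F(z)=\bw^*(z-P)^{-1}\bw$. For $\lambda_1(P)<z\le C$, a change of variables gives
\begin{equation}\label{eq_I}
2\log\mathcal I(P)=pgz-\log\det(z-P)+2\log\PP\big(pg-1\le F(z)\le pg\big)+O(1).
\end{equation}
We claim that the probability in \eqref{eq_I} is at least $cn^{-5}$ for some $z$ in $[\lambda_1(P)+n^{-2},\lambda_1(P)+4/g]$. Indeed, with probability at least $1/2$, we have $|\bw|^2\le2p$ and the component of $\bw$ along a top eigenvector of $P$ has modulus at least $1/10$. On this event, $F$ exceeds $pg$ at the left end of the interval and is at most $pg/2$ at the right end. Also $|F'|\le2pn^4$ on the interval. So $F\in[pg-1,pg]$ on a set of length at least $cn^{-5}$, and the claim follows from Fubini's theorem.

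Put $\psi(z)=pgz-p\int\log(z-y)\,\nu_k(\mathrm dy)$. By Lemma \ref{lem_stable}, $\psi$ is convex on $[z_k(\omega),\infty)$, and
\begin{gather*}
\psi'(z_k(\omega))=0,\qquad \psi'(z_k(\wh\omega))=p(g-g(\wh\omega)),\\
\psi(z_k(\omega))=pg\omega-\log\det(\omega-A)-\sum_{j\le k}\log(1-a_jg).
\end{gather*}
Apply \eqref{eq_I} to $P=A+B$ with $z=\omega$, and bound the probability by one. Since $0\le B\le(\omega-A)/2$, we have $\log\det(\omega-A-B)\ge\log\det(\omega-A)-2\tr B(\omega-A)^{-1}$. So the right side of \eqref{eq_ville} is at most
\begin{equation}\label{eq_upper}
\psi(z_k(\omega))+3\ell^2+2\log|\mathcal B|+2\tr B(\omega-A)^{-1}.
\end{equation}

Let $\lambda=\lambda_1(H_k+B)$. We may assume $\lambda>z_k(\wh\omega)$, since otherwise \eqref{eq_barrier} is trivial. Take the point $z>\lambda$ given by the claim for $P=H_k+B$, and let $\eta=n^{-4}$. Since $B\ge0$, the second bound in \eqref{eq_local} gives
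\[
\log\det(z-H_k-B)\le\log|\det(z+\ri\eta-H_k)|\le p\int\log(z+\eta-y)\,\nu_k(\mathrm dy)+C\ell^8 .
\]
The event on which this holds does not depend on $B$, so no union bound over $\mathcal B$ is needed here. By \eqref{eq_I} and the convexity of $\psi$, the left side of \eqref{eq_ville} is at least
\[
\psi(z+\eta)-C\ell^8\ge\psi(z_k(\omega))+p(g-g(\wh\omega))(\lambda-z_k(\wh\omega))-C\ell^8 .
\]
Comparing this with \eqref{eq_upper} proves \eqref{eq_barrier}. \qed

\end{document}
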